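\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pure}{\mathrm{pure}}
\newcommand{\ltwo}[1]{\left\|#1\right\|_2}

\begin{document}

\title{Approximate Privacy for Linear Queries\\ Is Pure Privacy for $1/\delta$ Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
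\maketitle

\begin{abstract}
Monte Carlo accountants for matrix mechanisms spend their samples certifying that the privacy parameter $\delta$ is tiny. We determine what a tiny $\delta$ means for linear queries. If adding some noise makes a workload over $N$ possible records $(\epsilon,\delta)$-differentially private (DP), then that noise is within total variation distance $2N\delta/(e^\epsilon-1)$ of a noise that gives \emph{pure} $\epsilon$-DP. The noise, the workload and the dimension are arbitrary, $\epsilon$ is unchanged, and the constant is optimal. We also prove a converse: if $d$ queries can be answered accurately under pure DP on every set of $\tilde O(d/\delta)$ possible records, then they can be answered about as accurately under approximate DP on the whole universe. So for every workload and every norm, the optimal worst-case error under approximate DP is the optimal error under pure DP on the hardest sub-universe of size $1/\delta$, up to a factor $\tilde O(d)$ in that size and arbitrarily small slack in the other parameters. In particular, packing lower bounds for linear queries hold under approximate DP once $\delta\ll\epsilon/N$. Finally, we give an explicit purification of adaptive DP-SGD and DP matrix factorization that keeps their privacy amplification by sampling, as measured by R\'enyi accounting.
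\end{abstract}

\section{Introduction and Motivation}

Many differentially private (DP) algorithms add data-independent noise to a sum over records. Examples are DP-SGD \citep{abadi2016deep} and its correlated-noise version, DP matrix factorization (DP-MF) \citep{denisov2022improved}. Their guarantees come with a parameter $\delta$, which by convention is smaller than the reciprocal of the number of people involved. Certifying so small a number by Monte Carlo accounting \citep{choquettechoo2025nearexact} is expensive, and \citet{andrew2026tractable} reduce the cost by importance sampling. Their main lemma can be rearranged into the pointwise inequality
\begin{equation}\label{eq:source}
P\le e^\epsilon Q+B\cdot R,
\end{equation}
where $P,Q$ are the two output distributions, $R$ is their proposal and $B$ is small. All of the mass that violates pure DP thus lies under a small multiple of $R$. This suggests adding that mass to the noise, after which there would be no $\delta$ left to certify. It also raises a basic question: \emph{when is an $(\epsilon,\delta)$-DP mechanism a pure $\epsilon$-DP mechanism, up to a small error in total variation?}

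For one pair of neighboring datasets such a repair is classical \citep[Lemma 3.17]{dwork2014algorithmic}. The difficulty is that repairing one pair damages others, and for general mechanisms it cannot be overcome (\citealp{de2012lower}; see also \cref{sec:limits}). The known positive results need more than a moderately small $\delta$. \citet{bun2018heavy} treat the local model, where each user can be repaired separately. \citet{lin2025purifying} purify by post-processing, with $\delta$ exponentially small in the output dimension. \citet{fitzsimons2026pure} and \citet{zou2026pure} obtain pure-DP query release from pointwise properties of a likelihood. Zou's method, which is the closest to our \cref{sec:amplified}, smooths the input histogram and uses a lower bound on the second derivative of the log-likelihood. For arbitrary linear queries, \citet{nikolov2013geometry} showed that the optimal mean squared errors under pure and approximate DP are within a factor polylogarithmic in the number of queries and the universe size. The characterizations of the approximate-DP error in that paper and in \citet{edmonds2020power} leave a gap that grows with $\log(1/\delta)$.

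In this work we answer the question for linear queries, with no assumption on the noise. We prove three results.
\begin{enumerate}
\item \textbf{Purification.} Over a universe of $N$ records, every $(\epsilon,\delta)$-DP additive noise is within total variation distance $2N\delta/(e^\epsilon-1)$ of a pure $\epsilon$-DP additive noise (\cref{thm:main}). The constant is optimal. A variant covers infinite universes (\cref{thm:joint}).
\item \textbf{Optimal error.} For every workload and norm, the best error of any approximate-DP mechanism lies, up to small slack, between the best pure-DP errors on the hardest sub-universes of sizes about $1/\delta$ and about $d/\delta$ (\cref{thm:sandwich}). The dependence of the optimal error on $\delta$ is thereby reduced to a question about pure DP.
\item \textbf{Amplification.} Adaptive DP-MF with sampled batches becomes pure $\epsilon$-DP after a change to its input that occurs with probability about $N\delta/(e^\epsilon-1)$, where $\delta$ is the \emph{amplified} R\'enyi bound (\cref{thm:amplified}). A side condition is needed for the reverse direction of the divergence.
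\end{enumerate}
To our knowledge, the first two are the first comparisons of pure and approximate DP for general workloads that lose no logarithmic factor in the error. They are existence results and do not come with efficient samplers. The third is explicit.

\Cref{sec:background} fixes notation. \Cref{sec:purify} proves the purification theorems, and \cref{sec:error} uses them to characterize the optimal error. \Cref{sec:amplified} treats sampling and adaptivity. \Cref{sec:limits} shows that the constant is sharp and that the main hypotheses cannot be dropped.

\section{Background}\label{sec:background}

\subsection{Linear Queries}

A dataset $x$ is a finite multiset over a universe $\calX$, and $x_i$ is the multiplicity of record $i$. Two datasets are neighbors if one is obtained from the other by adding a record. A mechanism $\calM$ is $(\epsilon,\delta)$-DP if $\Pr[\calM(x)\in S]\le e^\epsilon\Pr[\calM(x')\in S]+\delta$ for all neighbors $x,x'$ and events $S$. It is pure $\epsilon$-DP if this holds with $\delta=0$. We assume $\epsilon>0$ throughout. A workload of $d$ linear queries assigns a vector $w_i\in\R^d$ to each record, and its answer is $Wx=\sum_i x_iw_i$.

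\subsection{Noise Distributions}

Measures are nonnegative Borel measures on Euclidean space. We write $|f|$ for the total mass of $f$, and $\tau_af$ for its translate by $a$, so that $\tau_af(S)=f(S-a)$. For finite $f,g$, let $(f-g)_+$ be the positive part of $f-g$, and put $f\vee g=g+(f-g)_+$ and $f\wedge g=f-(f-g)_+$. In terms of densities these are the pointwise maximum and minimum, so
\begin{equation}\label{eq:modular}
|f\vee g|+|f\wedge g|=|f|+|g|.
\end{equation}
The hockey-stick divergence is $H_\lambda(f,g)=|(f-\lambda g)_+|$. For probability measures, $\TV(f,g)=H_1(f,g)=1-|f\wedge g|$.

A \emph{noise} is a probability measure $h$ on $\R^d$. For a set of shifts $A\subseteq\R^d$, we call $h$ \emph{$(\epsilon,\delta)$-private for $A$} if $H_{e^\epsilon}(\tau_ah,h)\le\delta$ for all $a\in A$. We call it \emph{$\epsilon$-pure for $A$} if $\tau_ah\le e^\epsilon h$ for all $a\in A$. For $U\subseteq\calX$ let $A_U=\{\pm w_i:i\in U\}$. The mechanism $Wx+Z$ with $Z\sim h$ is $(\epsilon,\delta)$-DP on datasets over $U$ exactly when $h$ is $(\epsilon,\delta)$-private for $A_U$. Other adjacency relations correspond to other sets $A$.

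\section{Purification and Analysis}\label{sec:purify}

In this section we remove $\delta$ from an arbitrary noise.

\begin{theorem}[Purification]\label{thm:main}
Let $h$ be a noise and let $A\subset\R^d$ be finite. There is a noise $g$ that is $\epsilon$-pure for $A$ and satisfies
\[
\TV(g,h)\le\frac{1}{e^\epsilon-1}\sum_{a\in A}H_{e^\epsilon}(\tau_ah,h).
\]
Moreover, $H_{c}(\tau_bg,g)\le H_{c}(\tau_bh,h)$ for every $b\in\R^d$ and every $c>0$.
\end{theorem}

For $A=A_\calX$ and an $(\epsilon,\delta)$-private $h$, the distance is at most $2|\calX|\delta/(e^\epsilon-1)$. The last assertion says that $g$ also keeps the entire privacy profile of $h$, for every shift.

The obvious way to repair one shift is to add mass where it is missing. The added mass has violations of its own for the other shifts, however, and bounding these step by step gives a loss exponential in $|A|$. We will instead \emph{move} mass, by a nonlinear map that cannot increase any violation.

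\subsection{Repairing One Shift Without Harming the Others}

Fix $a\ne0$ and let $\lambda=e^\epsilon$. For a finite measure $f$, define its excess $Ef=(\tau_af-\lambda f)_+$, and set
\begin{equation}\label{eq:step}
\Phi f\triangleq f+\frac{Ef-\tau_{-a}Ef}{1+\lambda}
=\frac{(\lambda f\vee\tau_af)+(f\wedge\lambda\tau_{-a}f)}{1+\lambda}.
\end{equation}
The two expressions agree because $\lambda f+Ef=\lambda f\vee\tau_af$ and $f-\tau_{-a}Ef=f\wedge\lambda\tau_{-a}f$. The first shows that $\Phi$ preserves mass and fixes every $f$ with $Ef=0$. The second shows that $\Phi f\ge0$, that $\Phi$ preserves order, and that $\Phi$ commutes with translations and with multiplication by positive constants.

The next lemma applies an observation of \citet{crandall1980some}: a map that preserves order and mass is an $L^1$ contraction.

\begin{lemma}[No harm]\label{lem:noharm}
For every finite measure $f$, every $b\in\R^d$ and every $c>0$,
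\[H_c(\tau_b\Phi f,\Phi f)\le H_c(\tau_bf,f).\]
\end{lemma}
\begin{proof}
Let $u,v$ be finite measures. Both $\Phi u$ and $\Phi v$ are at most $\Phi(u\vee v)$, so $(\Phi u-\Phi v)_+\le\Phi(u\vee v)-\Phi v$. Taking masses,
\[|(\Phi u-\Phi v)_+|\le|u\vee v|-|v|=|(u-v)_+|.\]
Now take $u=\tau_bf$ and $v=cf$, for which $\Phi u=\tau_b\Phi f$ and $\Phi v=c\,\Phi f$.
\end{proof}

\begin{lemma}[Convergence]\label{lem:converge}
For every noise $f$, the iterates $f_t=\Phi^tf$ converge in total variation to a noise $\Pi_af$ such that
\[\tau_a\Pi_af\le\lambda\,\Pi_af,\qquad \TV(\Pi_af,f)\le\frac{H_\lambda(\tau_af,f)}{\lambda-1}.\]
\end{lemma}
\begin{proof}
We first bound the iterates by the measure obtained from adding the missing mass:
\[\bar f=f+\sum_{k\ge0}\lambda^{-(k+1)}\tau_{ka}Ef,\qquad |\bar f|-|f|=\frac{|Ef|}{\lambda-1}.\]
Since $\tau_af\le\lambda f+Ef$, we have
\[\tau_a\bar f\le\lambda f+Ef+\sum_{k\ge1}\lambda^{-k}\tau_{ka}Ef=\lambda\bar f.\]
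Hence $\Phi\bar f=\bar f$. As $\Phi$ preserves order and $f\le\bar f$, we get $f_t\le\bar f$ for all $t$.

Next let $F_t=\frac1{1+\lambda}\sum_{s<t}Ef_s$ be the total flow up to time $t$. By \eqref{eq:step}, $f_t-f=F_t-\tau_{-a}F_t$, so $F_t\le\bar f+\tau_{-a}F_t$. Iterating this on a bounded Borel set $S$ gives, for every $K$,
\[F_t(S)\le\sum_{k=0}^{K-1}\bar f(S+ka)+F_t(S+Ka).\]
The last term tends to $0$ as $K\to\infty$, because $F_t$ is finite and $a\neq0$. No point lies in more than $c_S=1+\operatorname{diam}(S)/\ltwo a$ of the sets $S+ka$. Therefore $F_t(S)\le c_S|\bar f|$ for all $t$, and so
\begin{equation}\label{eq:summable}
\sum_{s\ge0}Ef_s(S)<\infty\qquad\text{for every bounded }S.
\end{equation}
The variation of $f_{s+1}-f_s$ on $S$ is at most $Ef_s(S)+Ef_s(S+a)$, so the restrictions of $f_t$ to $S$ converge in variation. Outside a large ball all the $f_t$ are uniformly small, being at most $\bar f$. Thus $f_t$ converges in total variation to a noise $\Pi_af\le\bar f$.

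The map $E$ is continuous in variation, so \eqref{eq:summable} gives $E\,\Pi_af=0$. Finally, $\TV(\Pi_af,f)=|(\Pi_af-f)_+|\le|\bar f|-|f|$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
List the nonzero elements of $A$ as $a_1,\dots,a_k$. Put $h_0=h$, $h_j=\Pi_{a_j}h_{j-1}$ and $g=h_k$. By \cref{lem:noharm} and continuity, $H_c(\tau_bh_j,h_j)$ is nonincreasing in $j$ for all $b$ and $c$. This proves the last assertion. It also shows that $H_\lambda(\tau_{a_j}g,g)\le H_\lambda(\tau_{a_j}h_j,h_j)=0$, so $g$ is $\epsilon$-pure for $A$. By \cref{lem:converge} and the same monotonicity,
\[\TV(h_j,h_{j-1})\le\frac{H_\lambda(\tau_{a_j}h_{j-1},h_{j-1})}{\lambda-1}\le\frac{H_\lambda(\tau_{a_j}h,h)}{\lambda-1}.\]
Summing over $j$ completes the proof.
\end{proof}

\paragraph{What $\delta$ measures.} The construction of $g$ never uses the value of $\delta$. An accountant that underestimates $\delta$ misjudges how close $g$ is to $h$, but $g$ is pure regardless. \Cref{thm:main} also gives a precise meaning to the convention for choosing $\delta$. Suppose the secret is which members of a known population of size $N$ took part, and $\delta\ll\epsilon/N$. Then there is one pure $\epsilon$-DP mechanism whose output is close to the actual release on every dataset.

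\subsection{Infinite Universes}

The sum in \cref{thm:main} is wasteful when many shifts fail on the same outcomes. It can be replaced by the \emph{joint} failure mass
\[
\bar\delta\triangleq\sup_{\text{finite }A_0\subseteq A}H_{e^\epsilon}\Big(\bigvee_{a\in A_0}\tau_ah,\ h\Big)\le\sum_{a\in A}H_{e^\epsilon}(\tau_ah,h),
\]
at the price of a small increase in $\epsilon$.

\begin{theorem}[Joint purification]\label{thm:joint}
Let $h$ be a noise, let $A\subset\R^d$ be bounded, and let $\theta>0$. There is a noise $g$ that is $(\epsilon+\theta)$-pure for $A$ and satisfies
\[\TV(g,h)\le\frac{2\bar\delta}{e^{\epsilon+\theta}-e^\epsilon}.\]
\end{theorem}

We take $g$ to be a discounted upper envelope, as in \citet{borgs2018private} and \citet{fitzsimons2026pure}. The mass of such an envelope is a weighted version of the size of an iterated sumset. We bound it by adapting the proof of Pl\"unnecke's inequality due to \citet{petridis2012new}.

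\begin{proof}
Every family of measures has a least upper bound, possibly infinite, whose mass is the supremum of the masses of the finite joins. Define
\[\calS f=f\vee\bigvee_{a\in A}e^{-\epsilon}\tau_af.\]
This map commutes with translations, positive scalings and arbitrary joins. Also $|\calS h|=1+\eta$ with $\eta=e^{-\epsilon}\bar\delta$. Put $b=(e^\theta-1)/2$, so that the claimed bound is $\eta/b$. We may assume $\eta<b$: otherwise any pure noise will do, and one exists because $A$ is bounded.

\emph{Trimming $h$.} For $f$ with $|\calS f|<\infty$, let $J(f)=|\calS f|-(1+b)|f|$. Since $\calS(f\vee f')=\calS f\vee\calS f'$ and $\calS(f\wedge f')\le\calS f\wedge\calS f'$, \eqref{eq:modular} gives
\begin{equation}\label{eq:submodular}
J(f\vee f')+J(f\wedge f')\le J(f)+J(f').
\end{equation}
On the set $\{u\in L^2(h):0\le u\le1\}$, the function $u\mapsto J(uh)$ is a supremum of continuous convex functions, one for each finite $A_0\subseteq A$. It is therefore weakly lower semicontinuous and attains its minimum. Let $f_0\le h$ be the minimizing measure, and put $f_k=\calS^kf_0$. The inequality $J(f_0)\le J(h)$ reads
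\begin{equation}\label{eq:trim}
(|f_1|-|f_0|)+b\,(1-|f_0|)\le\eta,
\end{equation}
and both terms on the left are nonnegative. In particular $f_0\neq0$.

\emph{Growth of $f_k$.} Call $f'=c\,\tau_zf_0$, with $c>0$ and $z\in\R^d$, a \emph{copy}. By minimality, $J(f')\le J(f'')$ for all $f''\le f'$. Taking $f''=f\wedge f'$ in \eqref{eq:submodular} gives $J(f\vee f')\le J(f)$. So joining a copy never increases $J$.

Suppose $k\ge1$ and $|f_k|<\infty$, as holds for $k=1$. The measure $f_k$ is a join of copies, and $f_k\ge f_{k-1}$. If $f$ is the join of $f_{k-1}$ with finitely many of these copies, then
\[|\calS f|=J(f)+(1+b)|f|\le J(f_{k-1})+(1+b)|f_k|.\]
The supremum of the left side over such $f$ is $|f_{k+1}|$. Hence $|f_{k+1}|-|f_k|\le(1+b)(|f_k|-|f_{k-1}|)$. By induction and \eqref{eq:trim}, $|f_k|-|f_{k-1}|\le\eta(1+b)^{k-1}$ for all $k\ge1$.

\emph{The envelope.} Let $G=\bigvee_{k\ge0}e^{-\theta k}f_k$. Since $\tau_af_k\le e^\epsilon f_{k+1}$, we have $\tau_aG\le e^{\epsilon+\theta}G$ for all $a\in A$. Moreover $f_0\le G\le f_0+\sum_{k\ge1}e^{-\theta k}(f_k-f_{k-1})$, so
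\[|G|-|f_0|\le\eta\sum_{k\ge1}e^{-\theta k}(1+b)^{k-1}=\frac{\eta}{e^\theta-1-b}=\frac\eta b.\]
Set $g=G/|G|$ and $c=\max\{1,|G|\}$. Then $g\wedge h\ge f_0/c$, so $\TV(g,h)\le1-|f_0|/c\le c-|f_0|$. This is at most $\eta/b$ by the last display and \eqref{eq:trim}.
\end{proof}

The criterion is also necessary, up to a small change in $h$. If $g$ is $\epsilon$-pure and $\TV(g,h)=t<1$, then the noise $(g\wedge h)/(1-t)$ is within distance $t$ of $h$, and its joint failure mass is at most $e^\epsilon t/(1-t)$.

For Gaussian noise, \cref{thm:joint} replaces the size of the universe by its Gaussian width, with leading constant $1$. (In this case the growth bound above is a relative of the inequality for the Wills functional in \citealp{vitale1996wills}.)

\begin{corollary}\label{cor:width}
Let $A$ be bounded, $\mu=\sup_{a\in A}\ltwo a/\sigma>0$, and $\omega=\E\sup_{a\in A}\langle a,Z\rangle/\sigma$ with $Z\sim\calN(0,\mathbb I)$. For every $t\ge\mu^2$, the noise $\calN(0,\sigma^2\mathbb I)$ is within distance $(2/t)e^{-t^2/2\mu^2}$ of a noise that is $(\omega+2t)$-pure for $A$.
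\end{corollary}
\begin{proof}
Take $\epsilon=\omega+t$, $\theta=t$ and $\alpha=t/\mu^2\ge1$. For finite $A_0\subseteq A$, the variable $Y=\max_{a\in A_0}\langle a,Z\rangle/\sigma$ is a $\mu$-Lipschitz function of $Z$ with mean at most $\omega$. It bounds the log-likelihood ratio of every shift in $A_0$ at the point $\sigma Z$. By Gaussian concentration,
\[\E(e^{Y-\epsilon}-1)_+\le\E e^{\alpha(Y-\epsilon)}\le e^{-\alpha t+\alpha^2\mu^2/2}=e^{-t^2/2\mu^2}.\]
So $e^{-\epsilon}\bar\delta\le e^{-t^2/2\mu^2}$, and \cref{thm:joint} applies.
\end{proof}

\section{Optimal Error under Approximate Privacy}\label{sec:error}

We now pass from additive noise to arbitrary mechanisms. Fix a workload and a norm $\|\cdot\|$ on $\R^d$ with unit ball $\calK$, and assume that $\Lambda=\sup_{i\in\calX}\|w_i\|$ is positive and finite. The universe may be infinite.

\subsection{Arbitrary Mechanisms}

Averaging the error over datasets turns a mechanism into a noise. This reduction is known \citep{bhaskara2012unconditional,edmonds2020power}; we prove the form we need.

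\begin{lemma}\label{lem:oblivious}
Let $U$ be finite, let $\calM$ be $(\epsilon,\delta)$-DP on datasets over $U$, and let $\nu$ be a distribution on $\{0,1,2,\dots\}$ that is $(\theta,\delta')$-private for $\{-1,1\}$, where $\theta\ge0$. If the dataset $X$ has independent multiplicities with law $\nu$, then the law $h$ of $\calM(X)-WX$ is $(\epsilon+\theta,\delta+\delta')$-private for $A_U$.
\end{lemma}
\begin{proof}
Let $p$ be the law of $X$, extended by zero to $\mathbb Z^U$, and let $h_x$ be the law of $\calM(x)-Wx$. Fix $a=sw_i$ with $s=\pm1$, and let $x'$ be $x$ with $x_i$ replaced by $x_i-s$. Then $\tau_ah_x$ is the law of $\calM(x)-Wx'$. So $\tau_ah_x(S)\le e^\epsilon h_{x'}(S)+\delta$ whenever $x$ and $x'$ are both datasets. Since $\sum_x(p(x)-e^\theta p(x'))_+\le\delta'$,
\[\tau_ah(S)\le\delta'+\sum_x\min\{p(x),e^\theta p(x')\}\,\big(e^\epsilon h_{x'}(S)+\delta\big)\le e^{\epsilon+\theta}h(S)+\delta+\delta'.\qedhere\]
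\end{proof}

\begin{corollary}\label{cor:mechanisms}
Let $U$ be finite, let $\calM$ be $(\epsilon,\delta)$-DP on datasets over $U$ with $\delta\ge0$, and let $S$ be a Borel set with $\Pr[\calM(x)-Wx\in S]\ge1-\beta$ for all $x$. For every $\gamma>2|U|\delta/(e^\epsilon-1)$, some noise $g$ is $\epsilon$-pure for $A_U$ and has $g(S)\ge1-\beta-\gamma$.
\end{corollary}
\begin{proof}
Apply \cref{lem:oblivious} with $\nu$ uniform on $\{1,\dots,L\}$, so that $\theta=0$ and $\delta'=1/L$. Take $L$ large and apply \cref{thm:main}.
\end{proof}

\paragraph{Dataset size.} Choosing $\nu(k)\propto e^{-\theta|k-L|}$ on $\{0,\dots,2L\}$ instead gives $\delta'\le e^{-\theta L}$. So if $\epsilon$ may grow by $\theta$ and $\delta$ may double, $\calM$ only has to be accurate on datasets of size at most $2|U|\lceil\theta^{-1}\ln(1/\delta)\rceil$.

\paragraph{Packing bounds.} The packing argument of \citet{hardt2010geometry} rests on group privacy, which under $(\epsilon,\delta)$-DP says nothing about groups larger than about $\ln(1/\delta)/\epsilon$. For linear queries the conclusion nevertheless holds for groups of every size.

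\begin{corollary}\label{cor:packing}
Suppose $8|U|\delta<e^\epsilon-1$, and some $(\epsilon,\delta)$-DP mechanism has error at most $r$ with probability at least $3/4$ on every dataset over $U$. Then for every $k$, any set of vectors $u\in\mathbb Z^U$ with $\|u\|_1\le k$ whose images $Wu$ are pairwise more than $2r$ apart has at most $2e^{\epsilon k}$ elements.
\end{corollary}
\begin{proof}
\Cref{cor:mechanisms} gives an $\epsilon$-pure $g$ with $g(r\calK)\ge1/2$. The sets $Wu+r\calK$ are disjoint, and each has $g$-measure at least $e^{-\epsilon k}/2$.
\end{proof}

\subsection{A Two-Sided Characterization}

Let $\err_{\epsilon,\delta}(U,\beta)$ be the infimum of all $r$ for which some $(\epsilon,\delta)$-DP mechanism satisfies $\Pr[\|\calM(x)-Wx\|>r]\le\beta$ on every dataset $x$ over $U$. The pure-DP error of the hardest sub-universe of size $N$ is
\[\pure_\epsilon(N,\beta)\triangleq\sup_{U\subseteq\calX,\ |U|\le N}\err_{\epsilon,0}(U,\beta).\]

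\begin{theorem}[Characterization]\label{thm:sandwich}
Let $\beta,\gamma\in(0,1/4]$ and $\delta\in(0,1)$, and let $N$ be a positive integer.
\begin{enumerate}
\item[(a)] If $N<\dfrac{\gamma(e^\epsilon-1)}{2\delta}$, then $\err_{\epsilon,\delta}(\calX,\beta)\ge\pure_\epsilon(N,\beta+\gamma)$.
\item[(b)] If $N\ge\dfrac{100\,e^\epsilon d\ln(6d/\gamma^2)}{\gamma^2\delta}$, then $\err_{\epsilon+\gamma,\delta}(\calX,\beta+\gamma)\le(1+\gamma)\,\pure_\epsilon(N,\beta)+\gamma\Lambda$.
\end{enumerate}
\end{theorem}

For fixed $\epsilon$ and $\gamma$, both thresholds are $\delta^{-1+o(1)}$ when $\delta$ is superpolynomially small in $d$. Some dependence on $d$ is unavoidable in (b), since $N<d$ records need not span $\R^d$.

For (b) we use the following result of \citet[Theorems 2.1 and 2.2]{csiszar1975divergence}. Let $\rho$ be a probability measure. Let $\calC$ be a convex set of probability measures that is closed in total variation and has an element of finite divergence from $\rho$. Then $\KL(\cdot\|\rho)$ has a minimizer $f$ on $\calC$, and
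\begin{equation}\label{eq:pythagoras}
\KL(g\|\rho)\ge\KL(g\|f)+\KL(f\|\rho)\qquad\text{for all }g\in\calC.
\end{equation}

\begin{proof}
For (a), restrict the mechanism to datasets over $U$ and apply \cref{cor:mechanisms}.

For (b), we repeatedly add a record that the current noise fails to protect, and show by an entropy argument that this stops within $N$ steps. Fix $r>\pure_\epsilon(N,\beta)$, and put $s=\gamma(r+\Lambda)$, $r'=r+s$ and $\epsilon_1=\epsilon+\gamma/2$. Let $\calC_U$ be the set of noises $g$ that are $\epsilon_1$-pure for $A_U$ and have $g(r'\calK)\ge1-\beta-\gamma$. This set is convex and closed in total variation. Let $\rho$ be the noise with density proportional to
\[\psi(z)=\exp\Big(-\frac{\gamma}{2\Lambda}\big(\|z\|-r'\big)_+\Big).\]

\emph{The divergence is bounded.} Let $|U|\le N$. By \cref{cor:mechanisms} with $\delta=0$, some noise is $\epsilon$-pure for $A_U$ and gives $r\calK$ mass at least $1-\beta-\gamma\ge1/2$. Convolve it with the uniform distribution on $s\calK$. The result is still $\epsilon$-pure, gives $r'\calK$ mass at least $1-\beta-\gamma$, and has density at most $1/(s^dV)$, where $V$ is the volume of $\calK$. Now multiply this density by $\psi$ and normalize. The normalizing constant lies in $[1/2,1]$, and a shift in $A_U$ changes $\psi$ by a factor of at most $e^{\gamma/2}$. We obtain a noise $g\in\calC_U$ with density at most $2\psi/(s^dV)$.

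If $\xi$ is a standard exponential variable, then $\E\xi^j=j!\le d^j$ for $j\le d$. Integrating over the level sets of $\psi$,
\[\int\psi=V\cdot\E\Big(r'+\frac{2\Lambda\xi}\gamma\Big)^d\le V\Big(r'+\frac{2\Lambda d}\gamma\Big)^d\le V\Big(\frac{3ds}{\gamma^2}\Big)^d.\]
Hence $dg/d\rho\le2(3d/\gamma^2)^d$. So the minimizer $f_U$ of $\KL(\cdot\|\rho)$ on $\calC_U$ exists, and
\begin{equation}\label{eq:budget}
0\le\KL(f_U\|\rho)\le d\ln(6d/\gamma^2)\qquad\text{whenever }|U|\le N.
\end{equation}

\emph{An unprotected record increases the divergence.} Let $|U|<N$, and suppose that $f=f_U$ is not $(\epsilon+\gamma,\delta)$-private for $A_\calX$. Choose $a=\pm w_i$ with $H_{e^{\epsilon+\gamma}}(\tau_af,f)>\delta$, and let $g=f_{U\cup\{i\}}$. We identify $f$ and $g$ with their Lebesgue densities. The set $S=\{\tau_af>e^{\epsilon+\gamma}f\}$ has $\int_S\tau_af>\delta$. Since $\tau_ag\le e^{\epsilon_1}g$, almost everywhere on $S$ we have
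\[
(1-e^{-\gamma/4})\sqrt{\tau_af}\le\sqrt{\tau_af}-e^{\epsilon_1/2}\sqrt f
\le\big(\sqrt{\tau_af}-\sqrt{\tau_ag}\big)+e^{\epsilon_1/2}\big(\sqrt g-\sqrt f\big).
\]
Taking $L^2(S)$ norms gives $(1-e^{-\gamma/4})\sqrt\delta\le2e^{\epsilon_1/2}\|\sqrt f-\sqrt g\|_2$. We also have $1-e^{-\gamma/4}\ge\frac\gamma4e^{-\gamma/4}$ and $\|\sqrt f-\sqrt g\|_2^2\le\KL(g\|f)$. Because $g\in\calC_U$, \eqref{eq:pythagoras} yields
\[\KL(g\|\rho)-\KL(f\|\rho)\ge\KL(g\|f)\ge\frac{\gamma^2\delta}{64e^{\epsilon+\gamma}}>\frac{\gamma^2\delta}{100e^\epsilon}.\]

Start from $U=\emptyset$ and repeat this step. By \eqref{eq:budget} and the choice of $N$, it cannot be carried out $N$ times. So some $f_U$ is $(\epsilon+\gamma,\delta)$-private for all of $A_\calX$. Adding this noise gives error at most $r'=(1+\gamma)r+\gamma\Lambda$ with probability at least $1-\beta-\gamma$. Finally let $r\downarrow\pure_\epsilon(N,\beta)$.
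\end{proof}

\section{Purifying DP-MF with Amplification}\label{sec:amplified}

In training, the shift caused by a record is random because batches are sampled, and it depends on earlier outputs. \Cref{thm:main} covers neither feature. For Gaussian noise we can handle both by going back to \eqref{eq:source}, with a proposal whose support bound reflects the amplification. As in \citet{zou2026pure}, we perturb the input and leave the algorithm unchanged.

\subsection{Setting and Statement}

Let $\calX$ be finite, and let $\bfC\in\R^{m\times m}$ be a lower-triangular strategy matrix. Each example independently draws a participation vector from a distribution $\pi$ on $\{0,1\}^m$. Let $u_i\in\R^m$ be the sum of these vectors over the copies of record $i$. DP-MF is a post-processing of $y=(y_1,\dots,y_m)$, where
\begin{equation}\label{eq:dpmf}
y_t=\sum_{s\le t}\bfC_{ts}\sum_{i\in\calX}u_{is}\,g_{is}(y_1,\dots,y_{s-1})+z_t,\qquad z_t\overset{\text{i.i.d.}}\sim\calN(0,\sigma^2\mathbb I_d).
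\end{equation}
The clipped gradients $g_{is}$ are arbitrary measurable functions with $\ltwo{g_{is}}\le1$. Note that \eqref{eq:dpmf} makes sense for any real weights $u_i$.

For $v,v'\in\R^m$ let $\Gamma(v,v')=\sigma^{-2}\sum_{s,t}|(\bfC^\top\bfC)_{st}\,v_sv'_t|$. For a finitely supported distribution $\nu$ on $\R^m$ and an integer $\alpha\ge2$, define
\[
M_\alpha(\nu)=\E_{v_1,\dots,v_\alpha\overset{\text{i.i.d.}}\sim\nu}\exp\Big(\sum_{j<l}\Gamma(v_j,v_l)\Big),\qquad
B_{\epsilon,\alpha}(\nu)=\frac{(\alpha-1)^{\alpha-1}}{\alpha^\alpha}\,e^{-(\alpha-1)\epsilon}M_\alpha(\nu).
\]
If $\bfC$ is nonnegative, then $M_\alpha(\pi)=\E_Q[(P/Q)^\alpha]$ for the usual pair $P=\E_{v\sim\pi}\,\calN(\bfC v,\sigma^2\mathbb I)$ and $Q=\calN(0,\sigma^2\mathbb I)$; see \citet{schuchardt2026sampling} for this expansion. In that case $B_{\epsilon,\alpha}(\pi)$ is exactly the forward $\delta$ that a R\'enyi accountant reports for the amplified mechanism at order $\alpha$ \citep[Proposition 12]{canonne2020discrete}. Replacing each $\Gamma(v_j,v_l)$ by its maximum gives the larger, unamplified bound of \citet{andrew2026tractable}. We write $\chi_v$ for the point mass at $v$.

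\begin{theorem}[Amplified purification]\label{thm:amplified}
Let $\alpha,\alpha'\ge2$ be integers, $\bar v=\E_\pi v$ and $\Delta=\frac12\E_\pi\Gamma(v,v)$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\pi(\{0\})\ge e^{-\epsilon}$. In this case let $p=\dfrac{B_{\epsilon,\alpha}(\pi)}{e^\epsilon-1}$.
\item[(ii)] $\Delta<\epsilon$. In this case let $p=\dfrac{B_{\epsilon,\alpha}(\pi)}{e^\epsilon-1}+\dfrac{B_{\epsilon-\Delta,\alpha'}(\chi_{-\bar v})}{e^{\epsilon-\Delta}-1}$.
\end{enumerate}
There is a distribution $D$ on $\R^m$, not depending on the data or the gradients, with $D(\{0\})\ge1-p$, such that running \eqref{eq:dpmf} with weights $u_i+\xi_i$, for independent $\xi_i\sim D$, is pure $\epsilon$-DP. On every dataset, its output is within total variation distance $|\calX|\,p$ of the output of DP-MF.
\end{theorem}

\subsection{From a Proposal to a Pure Guarantee}

Let $\phi$ be the density of $\calN(0,\sigma^2\mathbb I_{md})$. Call a linear map $G:\R^m\to\R^{md}$ \emph{admissible} if $\langle Gv,Gv'\rangle\le\sigma^2\Gamma(v,v')$ for all $v,v'$. For a finite measure $\nu$ on $\R^m$, put
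\[\phi_\nu(z)=\int\phi(z-Gv)\,d\nu(v).\]
Write $\nu\preceq\nu'$ if $\phi_\nu(z)\le\phi_{\nu'}(z)$ for every $z$ and every admissible $G$. This relation is preserved when both sides are convolved with the same measure.

\begin{lemma}\label{lem:dummy}
For every finitely supported distribution $\nu$, every $\epsilon>0$ and every integer $\alpha\ge2$, there is a distribution $D$ with $\nu*D\preceq e^\epsilon D$ and $D(\{0\})\ge1-B_{\epsilon,\alpha}(\nu)/(e^\epsilon-1)$.
\end{lemma}
\begin{proof}
Reweight $\nu^{\otimes\alpha}$ by $\exp(\sum_{j<l}\Gamma(v_j,v_l))/M_\alpha(\nu)$, and let the proposal $R$ be the resulting law of $v_1+\dots+v_\alpha$. Fix $z$ and an admissible $G$, and let $r_v=\phi(z-Gv)/\phi(z)$. Expanding the squares,
\[\prod_{j}r_{v_j}=r_{v_1+\dots+v_\alpha}\exp\Big(\sum_{j<l}\frac{\langle Gv_j,Gv_l\rangle}{\sigma^2}\Big)\le r_{v_1+\dots+v_\alpha}\exp\Big(\sum_{j<l}\Gamma(v_j,v_l)\Big).\]
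Averaging over $\nu^{\otimes\alpha}$ shows that $L=\phi_\nu(z)/\phi(z)$ satisfies $L^\alpha\le M_\alpha(\nu)\,\phi_R(z)/\phi(z)$. The maximum of $(L-e^\epsilon)/L^\alpha$ over $L>0$ is $(\alpha-1)^{\alpha-1}\alpha^{-\alpha}e^{-(\alpha-1)\epsilon}$. With $B=B_{\epsilon,\alpha}(\nu)$, we obtain the analogue of \eqref{eq:source}:
\[\nu\preceq e^\epsilon\chi_0+B\,R.\]
Now let $\tilde D=\chi_0+B\sum_{k\ge0}e^{-(k+1)\epsilon}\,R*\nu^{*k}$, which has mass $1+B/(e^\epsilon-1)$. Then
\[\nu*\tilde D\preceq e^\epsilon\chi_0+BR+B\sum_{k\ge1}e^{-k\epsilon}\,R*\nu^{*k}=e^\epsilon\tilde D,\]
and $D=\tilde D/|\tilde D|$ has the required properties.
\end{proof}

\begin{proof}[Proof of \cref{thm:amplified}]
\Cref{lem:dummy} with $\nu=\pi$ gives $D_1$ with $\pi*D_1\preceq e^\epsilon D_1$. We also need $D_2$ with $D_2\preceq e^\epsilon\,\pi*D_2$. In case (i), $D_2=\chi_0$ works.

In case (ii) we compare $\pi$ with its mean, as in the reverse-direction bounds of \citet{schuchardt2026sampling} and \citet{andrew2026tractable}. By Jensen's inequality,
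\[\ln\phi_\pi(z)\ge\E_\pi\ln\phi(z-Gv)=\ln\phi(z-G\bar v)-\frac{\E_\pi\ltwo{Gv-G\bar v}^2}{2\sigma^2}\ge\ln\phi(z-G\bar v)-\Delta.\]
That is, $\chi_{\bar v}\preceq e^\Delta\pi$. \Cref{lem:dummy} with $\nu=\chi_{-\bar v}$ and budget $\epsilon-\Delta$ gives $D_2$ with $\chi_{-\bar v}*D_2\preceq e^{\epsilon-\Delta}D_2$. Convolving with $\chi_{\bar v}$, we get $D_2\preceq e^{\epsilon-\Delta}\chi_{\bar v}*D_2\preceq e^\epsilon\,\pi*D_2$.

In both cases $D=D_1*D_2$ has $D(\{0\})\ge1-p$ and
\begin{equation}\label{eq:both}
e^{-\epsilon}D\preceq\pi*D\preceq e^\epsilon D.
\end{equation}

Fix a transcript $y$, and define $G_i$ by $(G_iv)_t=\sum_{s\le t}\bfC_{ts}v_s\,g_{is}(y_1,\dots,y_{s-1})$. This map is admissible, because $\langle G_iv,G_iv'\rangle=\sum_{s,t}(\bfC^\top\bfC)_{st}v_sv'_t\langle g_{is},g_{it}\rangle$. Given all the weights, the chain rule shows that the density of the transcript at $y$ is $\phi(y-\sum_jG_j(u_j+\xi_j))$.

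Let $x'$ be $x$ with one more copy of record $i$. Condition on the participation vectors of the examples in $x$ and on $\xi_j$ for all $j\ne i$. The conditional densities at $y$ under $x$ and $x'$ are then $\phi_D(z)$ and $\phi_{\pi*D}(z)$, for the map $G=G_i$ and one common point $z$. By \eqref{eq:both} they are within a factor $e^\epsilon$ of each other, and this remains true after averaging. Finally, the mechanism coincides with DP-MF unless some $\xi_i\ne0$, which has probability at most $|\calX|\,p$.
\end{proof}

\paragraph{Implementation remarks.} For Poisson sampling at rate $q$, condition (i) reads $(1-q)^m\ge e^{-\epsilon}$, which allows about $\epsilon$ epochs. Any sampling scheme can be made to satisfy (i) by first discarding each example with probability $e^{-\epsilon}$. This does not increase $M_\alpha(\pi)$, and the distance bound then refers to the modified scheme. The universe need not be enumerated: one draws a binomial number of distinct, uniformly random records to receive nonzero weights. For DP-SGD with Poisson sampling, $M_\alpha(\pi)$ factors over iterations, and $R$ has independent coordinates, each equal to $k$ with probability proportional to $\binom\alpha kq^k(1-q)^{\alpha-k}e^{k(k-1)/2\sigma^2}$.

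\section{Tightness and Limits}\label{sec:limits}

We close with three examples. The first shows that \cref{thm:main} is sharp, constant included.

\begin{proposition}\label{prop:sharp}
Let $A=\{\pm e_1,\dots,\pm e_N\}\subset\R^N$. Let $h$ have independent coordinates with probabilities proportional to $e^{-\epsilon|k|}$ on $\{-L,\dots,L\}$, and let $\delta$ be the probability that a coordinate equals $L$. Then $h$ is $(\epsilon,\delta)$-private for $A$, and every noise $g$ that is $\epsilon$-pure for $A$ has
\[\TV(g,h)\ge\frac{\zeta}{1+2\zeta},\qquad\text{where }\zeta=\big(1-e^{-\epsilon(L+1)}\big)\frac{2N\delta}{e^\epsilon-1}.\]
\end{proposition}
\begin{proof}
The measure $\tau_{e_i}h$ exceeds $e^\epsilon h$ only where $z_i=L+1$, and has mass $\delta$ there. The shift $-e_i$ is symmetric.

Let $t=\TV(g,h)$ and $c=h(z_1\ge0)\ge1/2$. The $2N$ sets $S_{i,\pm}=\{z:\pm z_i>L,\ |z_j|\le L\text{ for }j\ne i\}$ are disjoint and $h$-null. Translating one of them by $L+1$ steps toward the origin gives a set of $h$-measure $c$. So each has $g$-measure at least $e^{-\epsilon(L+1)}(c-t)\ge e^{-\epsilon(L+1)}c\,(1-2t)$. A geometric sum gives $2Ne^{-\epsilon(L+1)}c=\zeta$, and therefore $t\ge\zeta(1-2t)$.
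\end{proof}

The second example, a coding construction in the spirit of \citet{de2012lower}, shows that linearity is essential, even with Gaussian noise and a far smaller $\delta$.

\begin{proposition}\label{prop:nonlinear}
Fix $\epsilon>0$. For infinitely many $N$ there is a Gaussian mechanism for a nonlinear statistic, over a universe of size $N$, that is $(\epsilon,\exp(-\Omega(\sqrt N/\log N)))$-DP and has the following property. Any pure $\epsilon'$-DP mechanism within distance $1/4$ of it on all datasets has $\epsilon'\ge\frac14\ln N$.
\end{proposition}
\begin{proof}
Let $q\ge5$ be prime, $\calX=\mathbb F_q^2$ and $r=(q+1)/2$. For each of the $q^r$ polynomials $f$ of degree less than $r$, let the dataset $x^f$ be the graph of $f$. These datasets have size $q$ and pairwise $\ell_1$ distances at least $2r$. The statistic with coordinates $F_f(x)=(r-\|x-x^f\|_1)_+$ has $\ell_2$ sensitivity $1$, since at most one coordinate changes between neighbors. Add Gaussian noise of variance $\sigma^2=r/(16\ln q)$. The stated privacy guarantee is the standard one for the Gaussian mechanism.

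On input $x^f$, coordinate $f$ is the only one above $r/2$, except with probability at most $q^re^{-r^2/8\sigma^2}=q^{-r}\le1/4$. Under a mechanism within distance $1/4$, this event has probability at least $1/2$. If that mechanism is pure $\epsilon'$-DP, the event has probability at least $e^{-\epsilon'q}/2$ on the empty dataset. The $q^r$ events are disjoint, so $\epsilon'\ge(r\ln q-\ln2)/q\ge\frac12\ln q=\frac14\ln N$.
\end{proof}

The third example shows that \cref{thm:main} is false for random shifts, even with a single record. It is DP-SGD with one epoch of balls-in-bins sampling, for which $\Delta=1/(2\sigma^2)$. So when condition (i) of \cref{thm:amplified} fails, the threshold in condition (ii) cannot in general be improved by more than a constant factor.

\begin{proposition}\label{prop:reverse}
Let $\sigma\ge1$ and $0<\epsilon<1/(127\sigma^2)$. Let $\pi$ be uniform on $\{e_1,\dots,e_m\}$, and let $h=\calN(0,\sigma^2\mathbb I_m)$. As $m\to\infty$ we have $\TV(\pi*h,h)\to0$, but $\TV(g,h)\to1$ uniformly over all noises $g$ with $g\le e^\epsilon\,\pi*g$.
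\end{proposition}
\begin{proof}
The first claim follows from $\chi^2(\pi*h\,\|\,h)=(e^{1/\sigma^2}-1)/m$.

For the second, let $S$ be the centered Euclidean ball of radius $2\sigma\sqrt m$, so that $h(S)\to1$. Let $j=\lceil e^3(2\sigma+\frac12)^2\rceil\le127\sigma^2$ and $k=jm$. Iterating the hypothesis gives $g(S)\le e^{\epsilon k}\sup_z\pi^{*k}(S+z)$. The multinomial law $\pi^{*k}$ is that of $m$ independent Poisson variables of mean $j$, conditioned to sum to $k$. By Stirling's bounds its atoms are at most $e\sqrt k\,(2\pi j)^{-m/2}$. By comparing volumes, $S+z$ contains at most $(2\pi e(2\sigma+\frac12)^2)^{m/2}$ integer points. Hence $g(S)\le e\sqrt{jm}\,e^{(\epsilon j-1)m}$, which tends to $0$ because $\epsilon j<1$.
\end{proof}

\paragraph{Future work.} Three questions remain open. \Cref{thm:amplified} uses the R\'enyi bound on $\delta$, and we do not know whether it holds with the smaller hockey-stick value that Monte Carlo accounting estimates. \Cref{thm:sandwich} concerns the worst case over datasets of all sizes, and we have no analogue when datasets are promised to be much smaller than the sub-universe. Finally, it would be useful to know for which noises the purification of \cref{thm:main} can be sampled efficiently.

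\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi2016deep}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem[Andrew and Ganesh(2026)]{andrew2026tractable}
G.~Andrew and A.~Ganesh.
Tractable importance sampling for Monte Carlo privacy accounting. arXiv preprint, November 2026.

\bibitem[Bhaskara et~al.(2012)]{bhaskara2012unconditional}
A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar.
Unconditional differentially private mechanisms for linear queries. In \emph{STOC}, 2012.

\bibitem[Borgs et~al.(2018)]{borgs2018private}
C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik.
Private algorithms can always be extended. arXiv preprint, 2018.

\bibitem[Bun et~al.(2018)]{bun2018heavy}
M.~Bun, J.~Nelson, and U.~Stemmer.
Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.

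\bibitem[Canonne et~al.(2020)]{canonne2020discrete}
C.~L. Canonne, G.~Kamath, and T.~Steinke.
The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020.

\bibitem[Choquette-Choo et~al.(2025)]{choquettechoo2025nearexact}
C.~A. Choquette-Choo, A.~Ganesh, S.~Haque, T.~Steinke, and A.~Thakurta.
Near-exact privacy amplification for matrix mechanisms. In \emph{ICLR}, 2025.

\bibitem[Crandall and Tartar(1980)]{crandall1980some}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78, 1980.

\bibitem[Csisz\'ar(1975)]{csiszar1975divergence}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.

\bibitem[De(2012)]{de2012lower}
A.~De.
Lower bounds in differential privacy. In \emph{TCC}, 2012.

\bibitem[Denisov et~al.(2022)]{denisov2022improved}
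S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta.
Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \emph{NeurIPS}, 2022.

\bibitem[Dwork and Roth(2014)]{dwork2014algorithmic}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

\bibitem[Edmonds et~al.(2020)]{edmonds2020power}
A.~Edmonds, A.~Nikolov, and J.~Ullman.
The power of factorization mechanisms in local and central differential privacy. In \emph{STOC}, 2020.

\bibitem[Fitzsimons(2026)]{fitzsimons2026pure}
J.~Fitzsimons.
Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem[Hardt and Talwar(2010)]{hardt2010geometry}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Lin et~al.(2025)]{lin2025purifying}
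Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang.
Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

\bibitem[Nikolov et~al.(2013)]{nikolov2013geometry}
A.~Nikolov, K.~Talwar, and L.~Zhang.
The geometry of differential privacy: the sparse and approximate cases. In \emph{STOC}, 2013.

\bibitem[Petridis(2012)]{petridis2012new}
G.~Petridis.
New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica}, 32, 2012.

\bibitem[Schuchardt and Kalinin(2026)]{schuchardt2026sampling}
J.~Schuchardt and N.~Kalinin.
Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636, 2026.

\bibitem[Vitale(1996)]{vitale1996wills}
R.~A. Vitale.
The Wills functional and Gaussian processes. \emph{Annals of Probability}, 24, 1996.

\bibitem[Zou(2026)]{zou2026pure}
Z.~Zou.
Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

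\end{thebibliography}

\end{document}
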